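# Separable Computation of Wyner's Common Information from Insufficient Features

Claude

*Autonomous unpublished manuscript*

**Abstract**—Wyner's common information is known to be unchanged when the data are replaced by sufficient statistics. We bound the error for arbitrary features. Suppose that the dependence kernel of the data has rank $K$, one of the features takes $m$ values, and the features lose $\epsilon$ nats of mutual information. Then the error is $O(\sqrt{Km\epsilon}+K^2\epsilon)$, with an absolute constant and for data alphabets of any size. A matching construction shows that the worst-case error is $\Theta(\sqrt{Km\epsilon})$ when $K\ge5$, $m\ge2$, and $\epsilon$ is below an inverse polynomial in $K$ and $m$. With no bound on $m$, the error still vanishes with $\epsilon$, uniformly over all data of rank $K$, but the square-root law fails.

## I. Introduction

Information measures of high-dimensional data are often estimated in two stages. Features $S=s(X)$ and $T=t(Y)$ are learned first, and an estimator is then applied to $(S,T)$; see, e.g., [1]. Xu and Zheng [2] justified this design for sufficient statistics. For Wyner's common information $C$ [3], their Theorem 1 states that $C(X,Y)=C(S,T)$, and that the optimal auxiliary variable depends on the data only through $(S,T)$. Learned features are rarely exactly sufficient, and the theorem then gives no guarantee.

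Later work has concentrated on the information bottleneck. Armstrong [4] proved the exact reduction on standard Borel spaces. Tavakoli and Bose [5] bounded the bottleneck error of a feature that loses a small amount $\epsilon$ of mutual information by $O(\sqrt\epsilon\log(|\mathcal Y|/\epsilon))$. Wyner's problem has a different difficulty: its constraint is exact conditional independence, so an auxiliary variable that is feasible for the features is generally infeasible for the data. Witsenhausen [6] proved that $C$ is continuous on fixed alphabets, and Braun, Jain, Lee, and Pokutta [7] gave lower bounds on $C$ that survive $\ell_1$ perturbations. Huang, Makur, Wornell, and Zheng [8] related $C$ to the nuclear norm of the dependence kernel under a weak-dependence assumption. We know of no earlier bound on $C(X,Y)-C(S,T)$ for insufficient features that is uniform in the data alphabets.

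In this paper, we remove the sufficiency assumption from [2, Theorem 1] and make both of its conclusions quantitative. We show that the rank of the dependence kernel can replace the size of the data alphabets, and we determine the order of the worst-case error for small $\epsilon$ jointly in $K$, $m$, and $\epsilon$. The results require neither weak dependence nor a lower bound on the probability masses.

## II. Preliminaries and Notations

All alphabets are finite, and symbols of probability zero are discarded. Logarithms are natural, $h$ is the binary entropy function, $|\cdot|$ applied to a vector is the Euclidean norm, and $[n]\triangleq\{1,\dots,n\}$. We write $a\lesssim b$ if $a\le cb$ for an absolute constant $c$. Wyner's common information is

$$C(X,Y)\triangleq\min_{P_{W|X,Y}\colon X-W-Y}I(W;X,Y).\tag{1}$$

The minimum is attained by a finite-valued $W$ [3].

### A. Canonical Dependence Kernel and Rank

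The canonical dependence kernel [8] is

$$\mathfrak i(x,y)\triangleq\frac{P_{X,Y}(x,y)}{P_X(x)P_Y(y)}-1.$$

The *rank* of $(X,Y)$ is the rank of $\mathfrak i$, that is, the number of modes in its modal decomposition. It equals the rank of the matrix $P_{X,Y}$ minus one. It is also the dimension of the affine hull of the distributions $P_{Y|X=x}$.

### B. Sufficiency Deficit

We use a two-sided version of the deficit in [5].

**Definition 1.** The *deficit* of the features $S=s(X)$, $T=t(Y)$ is $\epsilon\triangleq I(X;Y)-I(S;T)$.

The deficit is zero exactly when both features are sufficient. The following elementary facts are verified in Section V-A.

**Proposition 1.** *Let $Q_{X,Y}(x,y)\triangleq P_{X|S}(x|s(x))\,P_{S,T}(s(x),t(y))\,P_{Y|T}(y|t(y))$. Then $\epsilon=D(P_{X,Y}\|Q_{X,Y})$. Moreover, if $W_0$ is optimal for $C(S,T)$ and is generated from $(S,T)$ alone, then*

$$I(W_0;X,Y)=C(S,T),\qquad I(X;Y|W_0)\le\epsilon.\tag{2}$$

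## III. Main Results

### A. Error of the Separable Computation

Our main theorem applies to every pair of features. Section V-C contains its proof.

**Theorem 1.** *Let $(X,Y)$ have rank at most $K$, let $S,T$ have deficit $\epsilon$, and let $m=\min\{|\mathcal S|,|\mathcal T|\}$. Then*

$$0\le C(X,Y)-C(S,T)\lesssim\sqrt{Km\epsilon}+K^2\epsilon,\tag{3}$$

*and every optimal $W$ in (1) satisfies*

$$I(W;X,Y|S,T)\le C(X,Y)-C(S,T).\tag{4}$$

*With $q=\min\{|\mathcal X|,|\mathcal Y|\}$, we also have $C(X,Y)-C(S,T)\lesssim\sqrt{q\epsilon}$.*

At $\epsilon=0$, (3) and (4) are the two assertions of [2, Theorem 1]. The central case is that of constant features. It gives a converse to the classical inequality $I(X;Y)\le C(X,Y)$, which we prove in Section V-B.

**Proposition 2.** *If $(X,Y)$ has rank at most $K$, then $C(X,Y)\le 6K$ and*

$$C(X,Y)\lesssim\sqrt{K\,I(X;Y)}+K^2I(X;Y).\tag{5}$$

### B. Optimality

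Let $\Delta(K,m,\epsilon)$ be the supremum of $C(X,Y)-C(S,T)$ over all pairs of rank at most $K$ and all features with $\min\{|\mathcal S|,|\mathcal T|\}\le m$ and deficit at most $\epsilon$. The construction in Section V-D gives the following lower bound.

**Theorem 2.** *There is an absolute constant $c_0>0$ such that, for all $K\ge5$, $m\ge2$, and $0<\epsilon\le c_0/(Km^3\log^4m)$,*

$$\Delta(K,m,\epsilon)\ge\tfrac1{28}\sqrt{Km\epsilon}.$$

*If also $\epsilon\le m/K^3$, then $\Delta(K,m,\epsilon)=\Theta(\sqrt{Km\epsilon})$, with absolute constants.*

**Remark 1.** For $m=2$, the construction uses alphabets of size $q=K-2$. Hence the bound $\sqrt{q\epsilon}$ in Theorem 1 also has the optimal order, for all $q\ge3$ and all $\epsilon$ below a constant multiple of $1/q$.

Neither the rank assumption nor the second term of (3) can be dropped, as the examples in Section V-E show.

**Proposition 3.** *There are pairs with $C(X,Y)\ge\log2$ and $I(X;Y)$ arbitrarily small. For arbitrarily large $n$, there are pairs of rank $O(n^2)$ with $I(X;Y)=O(1/n)$ and $C(X,Y)=\Omega(n)$.*

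### C. Features of Unbounded Resolution

A real-valued feature may take as many values as the data, and then (3) is not uniform in the data alphabets. In Section V-F we show that the rank alone still guarantees stability.

**Theorem 3.** *For every $K$,*

$$\lim_{\epsilon\to0}\ \sup_{m}\Delta(K,m,\epsilon)=0.$$

*For $K\ge5$ and all sufficiently small $\epsilon$, the supremum is at least a constant multiple of $\epsilon^{1/3}\log^{-2/3}(1/\epsilon)$.*

## IV. Discussions

Minimizing the deficit is the same as maximizing $I(S;T)$. Theorems 1 and 3 therefore show that, for data of bounded rank, features that preserve mutual information accurately enough also preserve Wyner's common information. For small $\epsilon$, the error in the latter is of order $\sqrt{Km\epsilon}$ in the worst case.

No such guarantee holds for the Gács–Körner common information, although it too is preserved by sufficient statistics [2]. Let $Y=T$ be a uniform bit, let $S$ be a copy of $Y$ flipped with probability $\delta\in(0,1/2)$, and let $X=(Y,S)$. The rank is one and the deficit is $h(\delta)$, but the Gács–Körner common information falls from $\log2$ to zero.

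Two quantitative questions remain open. We do not know the best coefficient of the linear term in (3); Proposition 3 shows only that it cannot be $o(K)$. We also do not know the true rate in Theorem 3, for which our proof gives only a tower-type bound.

## V. Proofs

Two lemmas are used throughout.

**Lemma 1.** *For every $V$ jointly distributed with $(X,Y)$,*

$$C(X,Y)\le I(V;X,Y)+\sum_vP_V(v)\,C(X,Y|V=v).\tag{6}$$

*For all features $S,T$ and every $W$ with $X-W-Y$,*

$$I(W;X,Y)\ge C(S,T)+I(W;X,Y|S,T).\tag{7}$$

*Proof.* For (6), choose an optimal $W$ for each conditional law and use $(V,W)$ in (1). For (7), apply the chain rule and note that $S-W-T$. ∎

The next proof removes product components at successively finer scales, in the spirit of the dyadic decomposition of Li and El Gamal [9]. Its volume estimate is classical [10].

**Lemma 2.** *If $(X,Y)$ has rank at most $K$, then $C(X,Y)\le6K$.*

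*Proof.* Rank zero means independence, so suppose the rank is $d\in[K]$. Let $\mathcal K$ be the convex hull of the distributions $P_{Y|X=x}$, a body of dimension $d$. The function $u\mapsto\mathrm{vol}(\mathcal K\cap(u-\mathcal K))$ is supported on $2\mathcal K$ and has integral $\mathrm{vol}(\mathcal K)^2$. Hence, for some $z\in\mathcal K$, the symmetric body $\mathcal L=(\mathcal K-z)\cap(z-\mathcal K)$ has volume at least $2^{-d}\mathrm{vol}(\mathcal K)$.

Choose a maximal set of points $q_i\in\mathcal K$ for which the sets $q_i+\mathcal L/4$ are disjoint. These sets lie in a translate of $\frac54\mathcal K$, so there are at most $10^d$ of them. By maximality, each $P_{Y|X=x}$ lies in

$$q_i+\mathcal L/2\subseteq(q_i-z/2)+\mathcal K/2$$

for some $i=i(x)$. Thus $P_{Y|X=x}$ dominates the positive part of $q_i-z/2$ entrywise, and this positive part has total mass at least $1/2$. Let $b_i$ be its normalization. Then

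$$P_{Y|X=x}=\tfrac12b_{i(x)}+\tfrac12r_x$$

for a distribution $r_x$.

Let $V$ record $i(X)$ and which of the two components generated $Y$. On the first component, $X$ and $Y$ are independent given $V$. On the second, the conditional rank is at most $K$, because $r_x=2P_{Y|X=x}-b_i$ with $i$ fixed. Let $c_K<\infty$ be the supremum of $C$ over all laws of rank at most $K$ on $\mathcal X\times\mathcal Y$. By (6), $c_K\le K\log10+\log2+c_K/2$. Therefore $c_K\le2K\log20\le6K$. ∎

We also use the functions

$$\varphi(u)\triangleq(1+u)\log(1+u)-u,\qquad\psi(u)\triangleq\min\{1,u^2\}.$$

For $u\ge-1$, the standard bounds $u^2/(2+2u/3)\le\varphi(u)\le u^2$ give

$$\psi(u)\le\min\{u^2,|u|\}\le3\varphi(u)\le3u^2.\tag{8}$$

In Sections V-B and V-C, we put $\mu=P_X$ and $\nu=P_Y$, and $\mathbb E_0$ denotes expectation under $\mu\otimes\nu$. In particular, $I(X;Y)=\mathbb E_0\varphi(\mathfrak i)$.

### A. Proof of Proposition 1

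The ratio $P_{X,Y}/Q_{X,Y}$ is the quotient of $P_{X,Y}/(P_XP_Y)$ by $P_{S,T}/(P_SP_T)$. Taking the expected logarithm gives $D(P_{X,Y}\|Q_{X,Y})=\epsilon$. The equality in (2) follows from $W_0-(S,T)-(X,Y)$.

Now attach $W_0$ to $Q_{X,Y}$ through the same channel $P_{W_0|S,T}$. The law of $(S,T,W_0)$ is unchanged, and each $Q_{X,Y|W_0=w}$ is a product distribution. Mutual information is the least divergence to a product distribution, so

$$I(X;Y|W_0)\le D(P_{X,Y,W_0}\|Q_{X,Y,W_0})=\epsilon.\qquad∎$$

### B. Proof of Proposition 2

The first assertion is Lemma 2. For the second we need two classical theorems.

*Grothendieck's inequality* holds with a constant smaller than $2$ [11]. In dual form, it says that half of any matrix of inner products between two finite families of unit vectors is a convex combination of rank-one sign matrices. Hence, for any Euclidean vectors $f(x),g(y)$, there are random signs $\alpha(x),\beta(y)\in\{\pm1\}$ with

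$$\langle f(x),g(y)\rangle=2|f(x)|\,|g(y)|\ \mathbb E[\alpha(x)\beta(y)].\tag{9}$$

After multiplication by a common independent uniform sign, all these signs have mean zero.

*John's theorem* [12] says that if the unit ball is the ellipsoid of least volume containing finitely many points $\pm f(x)\in\mathbb R^d$, then there are $c_x\ge0$ with $\sum_xc_x=d$ and $\sum_xc_xf(x)f(x)^{\mathrm T}=\mathrm{Id}$.

The next lemma provides two factorizations of the kernel. The first uses a change of basis similar to Forster's [13].

**Lemma 3.** *Let $\mathfrak i$ have rank at most $K$, and put $\eta=\sqrt{K\,I(X;Y)}$.*

*(a) There is a factorization $\mathfrak i(x,y)=\langle f(x),g(y)\rangle$ with $\mathbb E_0\psi(|f|)\le4\eta$ and $\mathbb E_0\psi(|g|)\le4\eta$.*

*(b) Suppose $\sum_y\nu(y)\varphi(\mathfrak i(x,y))\le\rho$ for all $x$ in a set $R$. Then on $R\times\mathcal Y$ there is a factorization $\mathfrak i=\langle f,g\rangle$ with $|f|\le1$ and $\mathbb E_0\psi(|g|)\le3K\rho$.*

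*Proof.* In both parts, the zero kernel is trivial. Otherwise, start from a factorization in which both families of vectors span $\mathbb R^d$, where $d\le K$.

(a) Over positive definite matrices $\Sigma$, minimize

$$\mathbb E_0\log(1+f^{\mathrm T}\Sigma f)+\mathbb E_0\log(1+g^{\mathrm T}\Sigma^{-1}g).$$

This function tends to infinity when an eigenvalue of $\Sigma$ tends to $0$ or $\infty$, so a minimizer exists. Replacing $f,g$ by $\Sigma^{1/2}f,\Sigma^{-1/2}g$ makes the identity a minimizer. The first-order condition is

$$H\triangleq\mathbb E_0\frac{ff^{\mathrm T}}{1+|f|^2}=\mathbb E_0\frac{gg^{\mathrm T}}{1+|g|^2}.$$

Since $|\mathfrak i|\le|f||g|$,

$$\operatorname{tr}H^2=\mathbb E_0\frac{\mathfrak i^2}{(1+|f|^2)(1+|g|^2)}\le\mathbb E_0\psi(\mathfrak i)\le3I(X;Y).$$

Thus $\operatorname{tr}H\le\sqrt3\,\eta$. The claim follows from $\psi(u)\le2u^2/(1+u^2)$.

(b) Change basis so that the ellipsoid of least volume containing $\{\pm f(x):x\in R\}$ is the unit ball. John's theorem gives $|g(y)|^2=\sum_xc_x\mathfrak i(x,y)^2$. We have $|\mathfrak i(x,y)|\le|g(y)|$, and $\psi(u)/u^2$ is nonincreasing for $u>0$. Hence $\psi(|g(y)|)\le\sum_xc_x\psi(\mathfrak i(x,y))$. Average over $y$ and use (8). ∎

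We now prove (5). Write $I=I(X;Y)$ and $M=1+\mathfrak i$. The goal is $C(X,Y)\lesssim\eta+K\eta^2$. This is trivial for $\eta=0$ and follows from Lemma 2 for $\eta\ge1$, so assume $0<\eta<1$. Note that $I\le\eta^2$.

*Step 1: A subadditive cost.* For $F\ge0$, let $\operatorname{Ent}F=\mathbb E_0[F\log F]-\mathbb E_0F\log\mathbb E_0F$. For nonnegative $a(x),b(y)$ and every $\lambda>0$,

$$\operatorname{Ent}(a\otimes b)=\mathbb E_0b\cdot\operatorname{Ent}a+\mathbb E_0a\cdot\operatorname{Ent}b,\tag{10}$$

$$\operatorname{Ent}a\le\mathbb E_0\Big[a\log\frac a\lambda-a+\lambda\Big]\le\frac{\mathbb E_0(a-\lambda)^2}{\lambda}.\tag{11}$$

Let $\Gamma(F)$ be the infimum of $\sum_w\operatorname{Ent}(a_w\otimes b_w)$ over all finite decompositions $F=\sum_wa_w\otimes b_w$ with $a_w,b_w\ge0$. The functional $\Gamma$ is positively homogeneous and subadditive.

Suppose $\pi=\mathbb E_0F>0$, and let $P_F$ be the law with density $F/\pi$ with respect to $\mu\otimes\nu$. Decompositions of $F$ correspond to feasible variables $W$ for $P_F$, through $P(w|x,y)=a_w(x)b_w(y)/F(x,y)$. Expanding the logarithm gives $\pi I(W;X,Y)=\sum_w\operatorname{Ent}(a_w\otimes b_w)-\operatorname{Ent}F$. Therefore

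$$\Gamma(F)=\operatorname{Ent}F+\pi\,C(P_F).\tag{12}$$

In particular, $C(X,Y)\le\Gamma(M)$.

For a rectangle $\mathcal R$, put $\pi(\mathcal R)=P_{X,Y}(\mathcal R)$ and $\iota(\mathcal R)=\mathbb E_0[1_{\mathcal R}\varphi(\mathfrak i)]$. Restriction to a rectangle does not increase the rank. We also have $M\log M\le\varphi(\mathfrak i)+M$ and $\pi\log(e/\pi)\le4\pi^{3/4}$. Hence (12) and Lemma 2 give

$$\Gamma(M1_{\mathcal R})\le\iota(\mathcal R)+4\pi(\mathcal R)^{3/4}+6K\pi(\mathcal R).\tag{13}$$

By (8), $M\le2+3\varphi(\mathfrak i)$, so

$$\pi(\mathcal R)\le2(\mu\otimes\nu)(\mathcal R)+3\iota(\mathcal R).\tag{14}$$

*Step 2: The center and the corner.* Take $f,g$ from Lemma 3(a), and let $A=\{|f|\le\frac12\}$ and $B=\{|g|\le\frac12\}$. Then $\mu(A^c),\nu(B^c)\le16\eta$. Split $M$ into four nonnegative parts:

$$M=(M-\tfrac12)1_{A\times B}+M1_{A^c\times B^c}+F_1+F_2,\tag{15}$$

where $F_1=M1_{A^c\times B}+\frac141_{A\times B}$ and $F_2=M1_{A\times B^c}+\frac141_{A\times B}$. The constant added to $F_1$ lets us mix rare rows with typical ones, which avoids a factor $\log(1/\eta)$ in the cost.

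For the first part, take signs from (9) and set

$$a=1_A(1+2|f|\alpha),\qquad b=1_B(1+2|g|\beta).$$

Mixtures of such perturbed products also underlie the weak-dependence analysis in [8]. The average of $\frac12a\otimes b$ over the signs is $(M-\frac12)1_{A\times B}$. We have $0\le a,b\le2$, $(a-1)^2\le4\psi(|f|)$, and $(b-1)^2\le4\psi(|g|)$. By (10) and (11) with $\lambda=1$, the first part has $\Gamma\lesssim\eta$.

For the second part, (14) gives $\pi(A^c\times B^c)\lesssim\eta^2$. By (13), it has $\Gamma\lesssim\eta+K\eta^2$. The parts $F_1$ and $F_2$ are symmetric, so only $F_1$ remains.

*Step 3: The rare rows.* For $x\in A^c$, let $j(x)$ be the least integer $j\ge0$ with

$$K\sum_y\nu(y)\varphi(\mathfrak i(x,y))\le2^j\eta.$$

Let $R_j=\{x\in A^c:j(x)=j\}$ and $p_j=\mu(R_j)$. All sums over $j$ below run over the nonempty classes. By minimality of $j(x)$,

$$\sum_j2^jp_j\le\mu(A^c)+2KI/\eta\le18\eta.\tag{16}$$

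On $R_j\times\mathcal Y$, Lemma 3(b) gives $\mathfrak i=\langle f_j,g_j\rangle$ with $|f_j|\le1$ and $\mathbb E_0\psi(|g_j|)\le3\cdot2^j\eta$. Take corresponding signs $\alpha_j,\beta_j$ from (9). Put $B_j=\{y\in B:|g_j(y)|\le\frac12\}$ and $\lambda_j=4^{-j}/8$, and define

$$a_j=\lambda_j1_A+1_{R_j}(1+|f_j|\alpha_j),\qquad b_j=1_{B_j}(1+2|g_j|\beta_j).$$

These functions take values in $[0,2]$. The average of $a_j\otimes b_j$ over the signs is $G_j=\lambda_j1_{A\times B_j}+M1_{R_j\times B_j}$. Consequently,

$$F_1=\sum_jG_j+1_A\otimes b_*+\sum_jM1_{\mathcal R_j},\tag{17}$$

where $b_*=\frac141_B-\sum_j\lambda_j1_{B_j}$ and $\mathcal R_j=R_j\times(B\setminus B_j)$. Since $\sum_j\lambda_j\le\frac16$, we have $0\le b_*\le\frac14$. We bound the three terms of (17) in turn.

For the first term, $(b_j-1)^2\le1_{B^c}+4\psi(|g_j|)$, so

$$\nu(B_j^c)\le\mathbb E_0(b_j-1)^2\lesssim2^j\eta.\tag{18}$$

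The first inequality of (11), with $\lambda=\lambda_j$, gives $\operatorname{Ent}a_j\le2p_j\log(2/\lambda_j)+\lambda_j\mu(A^c)$. Also $\mathbb E_0a_j\le\lambda_j+2p_j$. From (10), (11), (16), and (18),

$$\sum_j\Gamma(G_j)\lesssim\sum_j\big[(j+1)p_j+(\lambda_j+p_j)2^j\eta\big]\lesssim\eta.$$

For the second term, put $\lambda_*=\frac14-\sum_j\lambda_j\ge\frac1{12}$. Then $|b_*-\lambda_*|\le\frac14$, and

$$\mathbb E_0|b_*-\lambda_*|\le\tfrac14\nu(B^c)+\sum_j\lambda_j\nu(B_j^c)\lesssim\eta.$$

By (11), $\operatorname{Ent}b_*\lesssim\eta$ and $\operatorname{Ent}1_A\le\mu(A^c)\lesssim\eta$. Hence $\Gamma(1_A\otimes b_*)\lesssim\eta$.

For the third term, the rectangles $\mathcal R_j$ are disjoint, so $\sum_j\iota(\mathcal R_j)\le I$. By (14), (16), and (18), $\sum_j\pi(\mathcal R_j)\lesssim\eta^2$. In addition, $\pi(\mathcal R_j)\le p_j\lesssim2^{-j}\eta$. Therefore

$$\pi(\mathcal R_j)^{3/4}\lesssim(\eta^2)^{1/4}(2^{-j}\eta)^{1/2}=2^{-j/2}\eta.$$

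Summing (13) gives $\sum_j\Gamma(M1_{\mathcal R_j})\lesssim\eta+K\eta^2$.

Every part of (15) thus has $\Gamma\lesssim\eta+K\eta^2$, which proves (5). ∎

### C. Proof of Theorem 1

Conditioning on the variable $W_0$ of Proposition 1 can increase the rank. However, it cannot increase the rank of the rows that share a feature value. The next lemma lets us treat these groups of rows separately.

**Lemma 4.** *Let $S=s(X)$. For $i\in\mathcal S$, let $X^{(i)}$ equal $X$ when $S=i$, and a new symbol $*$ otherwise. Then*

$$C(X,Y)\le2\sum_iC(X^{(i)},Y),\qquad\sum_iI(X^{(i)};Y)\le5I(X;Y).$$

*Proof.* Let $W_i$ be optimal for $(X^{(i)},Y)$, with joint law $P_i$. Given $(X,Y)=(x,y)$, generate the coordinates of $W=(W_i')_{i\in\mathcal S}$ independently. Draw $W_i'$ from $P_i(w_i|x,y)$ if $i=s(x)$, and from $P_i(w_i|y)$ otherwise. Since $X^{(i)}-W_i-Y$, the joint law is

$$P(x,y,w)=P_{s(x)}(x|w_{s(x)})\cdot\nu(y)\prod_iP_i(w_i|y).$$

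For fixed $w$, this is a function of $x$ times a function of $y$. Hence $X-W-Y$. Using $\prod_iP_{W_i}$ as a reference law for $W$, we obtain

$$\begin{aligned}I(W;X,Y)&\le\sum_i\mathbb E\,D(P_{W_i'|X,Y}\|P_{W_i})\\&\le\sum_i\big[I(W_i;X^{(i)},Y)+I(W_i;Y)\big]\le2\sum_iC(X^{(i)},Y).\end{aligned}$$

The two terms in the bracket bound the contributions of the events $S=i$ and $S\ne i$, respectively.

For the second inequality, let $p_i=P_S(i)$ and $I_i=\mathbb E_0[1_{\{s(x)=i\}}\varphi(\mathfrak i)]$, so that $\sum_iI_i=I(X;Y)$. Suppose $p_i\le\frac12$. Put $\lambda=p_i/(1-p_i)\le1$ and $k(y)=\sum_xP_{X|S}(x|i)\,\mathfrak i(x,y)$. The row of $*$ in the kernel of $(X^{(i)},Y)$ is $-\lambda k$. Both $k$ and $-\lambda k$ are at least $-1$, so $|\lambda k|\le1$. By (8),

$$\varphi(-\lambda k)\le\lambda^2k^2\le\lambda\min\{k^2,|k|\}\le3\lambda\varphi(k).$$

By convexity of $\varphi$, it follows that $I(X^{(i)};Y)\le I_i+3p_i\mathbb E_0\varphi(k)\le4I_i$. At most one index has $p_i>\frac12$, and it contributes at most $I(X;Y)$. ∎

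We turn to the theorem. The lower bound in (3) and the inequality (4) follow from (7). For the upper bound, we may assume $K\ge1$ and, by symmetry, $|\mathcal S|=m$.

Fix a value $w$ of $W_0$, and let $I_w=I(X;Y|W_0=w)$. The conditional law of $(X,Y)$ is proportional to

$$P_{X,Y}(x,y)\,P_{W_0|S,T}(w|s(x),t(y)).$$

Its rows with $s(x)=i$ are obtained from rows of $P_{X,Y}$ by one common rescaling of the columns. They therefore span a space of dimension at most $K+1$. The symbol $*$ adds one row, so $(X^{(i)},Y)$ has conditional rank at most $K+1\le2K$.

Apply Lemma 4 to the conditional law, and then (5) to each of its $m$ terms. The Cauchy–Schwarz inequality gives

$$C(X,Y|W_0=w)\lesssim\sqrt{KmI_w}+K^2I_w.$$

Now (3) follows from (6) with $V=W_0$, Jensen's inequality, and (2).

For the last assertion, assume by symmetry that $|\mathcal X|=q$. Apply Lemma 4 to the conditional law with the identity map in place of $s$. Each of the $q$ resulting pairs has rank at most one, so the same argument bounds the error by a constant times $\sqrt{q\epsilon}+\epsilon$. Finally, $\epsilon\le\log q$ implies $\epsilon\le\sqrt{q\epsilon}$. ∎

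### D. Proof of Theorem 2

Zeros on the diagonal force common information, in the following sense.

**Lemma 5.** *If $P_X=P_Y$ and $P_{X,Y}(x,x)=0$ for all $x$ in a set $R$, then $C(X,Y)\ge P_X(R)\log2$.*

*Proof.* Suppose $X-W-Y$, and let $x\in R$. The laws $P_{W|X=x}$ and $P_{W|Y=x}$ have disjoint supports. If these supports have $P_W$-measures $u$ and $v$, then $u+v\le1$ and

$$D(P_{W|X=x}\|P_W)+D(P_{W|Y=x}\|P_W)\ge\log\frac1{uv}\ge\log4.$$

Averaging over $x$ gives $2I(W;X,Y)\ge I(W;X)+I(W;Y)\ge P_X(R)\log4$. ∎

*Construction.* Set

$$n=K-3,\quad L=\lfloor\sqrt{m-1}\rfloor,\quad\Lambda=1+\log L,\quad p=\tfrac13\sqrt{(n-1)L^2\epsilon}.$$

Since $n-1\ge K/5$ and $m/4\le L^2<m$,

$$\tfrac1{14}\sqrt{Km\epsilon}\le p\le\frac{\sqrt{c_0}}{m\log^2m}.\tag{19}$$

In particular, $p<1$ when $c_0$ is small.

Let $R=[L]^2\times[n]$ and $\mathcal X=\mathcal Y=R\cup\{*\}$. Let $\omega$ be the distribution that gives mass $1-p$ to $*$ and spreads mass $p$ uniformly over $R$. For $i,j\in[n]$, put $\xi(i,j)=-1$ if $i=j$, and $\xi(i,j)=1/(n-1)$ otherwise. The matrix $\xi$ has zero row and column sums, rank $n-1$, and mean square $1/(n-1)$.

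Define $M(x,y)=1$ if $x=*$ or $y=*$, and

$$M\big((u,i),(v,j)\big)=1+\Lambda|u-v|^2+\xi(i,j).$$

Let $P_{X,Y}(x,y)=\omega(x)\omega(y)M(x,y)/z$. The normalizing constant satisfies $1\le z\le1+2\Lambda L^2p^2$. The matrix $|u-v|^2$ has rank at most $4$, so $M$ has rank at most $1+4+(n-1)=K+1$. Hence $(X,Y)$ has rank at most $K$.

Let both features send $(u,i)$ to $u$ and fix $*$. They take $L^2+1\le m$ values.

*The deficit.* The law $Q_{X,Y}$ of Proposition 1 is obtained by deleting $\xi$ from $M$. At most $8r$ grid points lie at $\ell_\infty$ distance $r$ from a given $u$, so

$$\sum_{v\in[L]^2}\frac1{1+\Lambda|u-v|^2}\le1+\frac8\Lambda\sum_{r=1}^{L-1}\frac1r\le9.$$

Therefore

$$D(P_{X,Y}\|Q_{X,Y})\le\chi^2(P_{X,Y}\|Q_{X,Y})\le\frac{9p^2}{(n-1)L^2}=\epsilon.$$

*The error.* The law $P_{X,Y}$ is symmetric, $M(x,x)=0$ on $R$, and $P_X(*)=(1-p)/z\le1-p$. Lemma 5 gives $C(X,Y)\ge p\log2$.

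On the other hand, $P_{S,T}$ is a mixture of a product law, with weight $1/z$, and a law on $[L]^2\times[L]^2$. The second weight is at most $\pi\triangleq2\Lambda L^2p^2$, and $\pi\le1$ when $c_0$ is small. Let $V$ indicate the component. By (6),

$$C(S,T)\le\pi\log\frac{eL^2}\pi\le p\cdot4\Lambda L^2p\log\frac ep.$$

We have $\Lambda L^2\lesssim m\log m$, and $p\log(e/p)$ is increasing on $(0,1]$. So (19) gives $\Lambda L^2p\log(e/p)\lesssim\sqrt{c_0}\log(e/c_0)$. For a small absolute $c_0$, it follows that $C(S,T)\le(\log2-\frac12)p$. Hence

$$C(X,Y)-C(S,T)\ge p/2\ge\tfrac1{28}\sqrt{Km\epsilon}.$$

If $\epsilon\le m/K^3$, then $K^2\epsilon\le\sqrt{Km\epsilon}$, and (3) gives the matching upper bound. ∎

### E. Proof of Proposition 3

Let $(X,Y)$ be uniform on the pairs of distinct elements of $[n]$. Then $I(X;Y)=\log\frac n{n-1}$, while $C(X,Y)\ge\log2$ by Lemma 5.

For the second assertion, we use a case of the forbidden intersection theorem of Frankl and Rödl [14]. There is $\rho>0$ such that, for all large multiples $n$ of $8$, any two families $\mathcal F,\mathcal G$ of subsets of $[n]$ with $|x\cap y|\ne n/8$ for all $x\in\mathcal F$, $y\in\mathcal G$ satisfy $|\mathcal F||\mathcal G|\le(4-\rho)^n$.

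On pairs of subsets of $[n]$, let $P_{X,Y}(x,y)$ be proportional to $(|x\cap y|-n/8)^2$. This matrix has rank at most $(n+1)^2$. Under the uniform law $U$, the variable $|x\cap y|$ is binomial with parameters $n$ and $1/4$. Thus $(|x\cap y|-n/8)^2$ has mean $\Theta(n^2)$ and variance $O(n^3)$, and

$$I(X;Y)\le D(P_{X,Y}\|U)\le\chi^2(P_{X,Y}\|U)=O(1/n).$$

In particular, $H(X,Y)=n\log4-O(1/n)$. If $X-W-Y$, each conditional law given $W$ is supported on a rectangle $\mathcal F\times\mathcal G$ as above. Hence $H(X,Y|W)\le n\log(4-\rho)$, and $C(X,Y)=\Omega(n)$. ∎

### F. Proof of Theorem 3

The main step is to show that a bounded resolution always suffices. We choose the resolution by the increment argument behind the strong regularity lemma [15], in its entropy form [16].

**Lemma 6.** *For every $K\ge1$ and $\gamma>0$, there is $N=N(K,\gamma)$ with the following property. Every pair of rank at most $K$ has features $\hat X,\hat Y$, with at most $N$ values each, such that $C(X,Y)\le C(\hat X,\hat Y)+\gamma$.*

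*Proof. Step 1: Nested partitions.* Let $r\le K+1$ be the rank of the matrix $P_{Y|X}$. Choose $r$ of its rows $q_1,\dots,q_r$ that span a parallelepiped of maximal volume. By Cramer's rule, $P_{Y|X=x}=\sum_iu_i(x)q_i$ with $|u_i(x)|\le1$. In this proof, put $\mu=P_X$ and $\nu=\frac1r\sum_iq_i$, which has full support. The density of $P_{X,Y}$ with respect to $\mu\otimes\nu$ is

$$M(x,y)=\langle u(x),v(y)\rangle,\qquad v_i=q_i/\nu\in[0,r].$$

Dyadic subdivision of $[-1,1]^r$ and $[0,r]^r$ gives nested partitions of $\mathcal X$ and of $\mathcal Y$, indexed by levels $n\ge1$, with two properties:

- Each level-$n$ partition has at most $e^{\kappa n}$ cells, where $\kappa$ depends only on $K$.
- On a product of two level-$n$ cells, $M$ varies by at most $2^{-n}$.

Write $X_n,Y_n$ for the level-$n$ cells containing $X,Y$, and similarly $x_n,y_n$.

*Step 2: Choice of the level.* Fix $\delta\in(0,1/50)$, and let $J=\lceil24K/\delta^2\rceil$. The pairs of distributions on the level-$n$ cells can be divided into at most $L(n)$ groups, each of $\ell_1$ diameter at most $\delta$ in both components. Here $L(n)$ depends only on $n,K,\delta$. Choose $1=n_0<n_1<\dots<n_J$, depending only on $K$ and $\delta$, such that

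$$2^{-n_{j+1}/2}\le\frac{\delta^3}{3L(n_j)}.\tag{20}$$

Let $\hat X=X_{n_J}$ and $\hat Y=Y_{n_J}$, and let $W$ be optimal for $C(\hat X,\hat Y)$. For $n\le n_J$, the sum $I(W;X_n)+I(W;Y_n)$ is nondecreasing in $n$, and it is at most $12K$ by Lemmas 1 and 2. Hence some consecutive levels $n=n_j$ and $n'=n_{j+1}$ satisfy

$$I(W;X_{n'}|X_n)+I(W;Y_{n'}|Y_n)\le\delta^2/2.\tag{21}$$

Keep the law of $(W,X_{n'},Y_{n'})$, and attach $W$ to $(X,Y)$ through $P_{W|X_{n'},Y_{n'}}$. Then $I(W;X,Y)\le C(\hat X,\hat Y)$. Define

$$a_w(x)=\frac{P_{X_{n'}|W}(x_{n'}|w)}{\mu(x_{n'})},\qquad b_w(y)=\frac{P_{Y_{n'}|W}(y_{n'}|w)}{\nu(y_{n'})}.$$

Let $\bar M$ be the $\mu\otimes\nu$-average of $M$ over the level-$n'$ product cells. Since $X_{n'}-W-Y_{n'}$, we have $\bar M=\sum_wP_W(w)\,a_w\otimes b_w$. With the convention $0/0=0$,

$$P(x,y,w)=P_W(w)\,\mu(x)a_w(x)\,\nu(y)b_w(y)\,\frac{M(x,y)}{\bar M(x,y)}.\tag{22}$$

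Put $\theta=2^{-n'/2}$ and $G=\{\bar M\ge\theta\}$. Then $|M-\bar M|\le\theta^2$. The functions $M$ and $\bar M$ have the same integral over every level set of $\bar M$, so

$$\mathbb P\{\bar M(X,Y)\le\tau\}\le\tau\quad\text{for all }\tau>0.\tag{23}$$

*Step 3: Large rectangles inside $G$.* Let $V$ be the group containing $(P_{X_n|W},P_{Y_n|W})$, which is a function of $W$. Given $V$, draw $W'$ from $P_{W|V}$, independently of $(W,X,Y)$.

By (21) and Pinsker's inequality, the expected $\ell_1$ distance between $P_{X_{n'}|W}$ and $P_{X_n|W}P_{X_{n'}|X_n}$ is at most $\delta$. The same holds for $W'$, and $W,W'$ lie in the same group. The triangle inequality gives

$$\mathbb E\sum_x\mu(x)\,|a_W(x)-a_{W'}(x)|\le3\delta.$$

Since $a_{W'}$ is constant on level-$n'$ cells,

$$\mathbb P\{a_{W'}(X)<\delta\}=\mathbb E\sum_x\mu(x)a_W(x)1_{\{a_{W'}(x)<\delta\}}\le4\delta.$$

Let $A_v=\{x:\mathbb P\{a_{W'}(x)\ge\delta\mid V=v\}\ge\frac23\}$. By Markov's inequality, $\mathbb P\{X\notin A_V\}\le12\delta$. Define $B_v$ from $b_{W'}$ in the same way; it obeys the same bound. Finally, replace $A_v$ by the empty set whenever $P_V(v)<\delta/L(n)$. The event $\mathcal E=\{(X,Y)\notin A_V\times B_V\}$ then has probability at most $25\delta$.

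If $(x,y)\in A_v\times B_v$, then given $V=v$, both $a_W(x)\ge\delta$ and $b_W(y)\ge\delta$ hold with probability at least $\frac13$. By (20), $\bar M(x,y)\ge P_V(v)\delta^2/3\ge\theta$. Thus $A_v\times B_v\subseteq G$.

*Step 4: Restoring conditional independence.* Define a bit $Z$ by

$$\mathbb P\{Z=0\mid x,y,w\}=(1-\theta)\,1_G(x,y)\,\frac{\bar M(x,y)}{M(x,y)}.$$

This is a probability, because $M\ge\bar M-\theta^2\ge(1-\theta)\bar M$ on $G$. By (23), $\mathbb P\{Z=1\}\le2\theta$. By (22), the law of $(X,Y)$ given $W=w$ and $Z=0$ is proportional to a product function restricted to $G$.

When $Z=0$, let $\ell\le n'$ be the first level at which the product cell containing $(X,Y)$ lies inside $G$. When $Z=1$, put $\ell=0$. If $\ell>i\ge1$, the level-$i$ product cell contains a point with $\bar M<\theta$, so $\bar M(X,Y)\le\theta+2^{-i}$. By (23), $\mathbb P\{\ell>i\}\le2^{1-i/2}$ for $1\le i<n'$. Hence $\mathbb E\ell^2\lesssim1$, and the Cauchy–Schwarz inequality gives $\mathbb E[\ell1_{\mathcal E}]\lesssim\sqrt\delta$.

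Let $U$ record the following:

- the bit $Z$ and the indicators of $X\in A_V$ and $Y\in B_V$;
- the triple $(\ell,X_\ell,Y_\ell)$, if $Z=0$ and $\mathcal E$ occurs;
- the pair $(X_{n'},Y_{n'})$, if $Z=1$.

The weights $2^{-\ell}e^{-2\kappa\ell}$ sum to at most one over all triples. Therefore

$$H(U)\le h(2\theta)+2h(25\delta)+(2\kappa+1)\,\mathbb E[\ell1_{\mathcal E}]+4\kappa n'\theta.\tag{24}$$

A value of $(W,U)$ with $Z=0$ specifies a rectangle inside $G$, so it makes $X$ and $Y$ independent. Given a value with $Z=1$, the law of $(X,Y)$ is supported on one level-$n'$ product cell, where it is proportional to $\mu(x)\nu(y)(M(x,y)-c)$ for a constant $c$. This pair has rank at most $K+1$, so its common information is at most $12K$ by Lemma 2. Applying (6) to $(W,U)$ gives

$$C(X,Y)\le C(\hat X,\hat Y)+H(U)+24K\theta.$$

We have $\theta\le\delta^3$ and $n'=2\log_2(1/\theta)$. By (24), the last two terms are at most $\gamma$ in total once $\delta$ is small enough in terms of $K$ and $\gamma$. Take $N=\lceil e^{\kappa n_J}\rceil$. ∎

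To prove the theorem, we may assume $K\ge1$. Fix $\gamma>0$ and take $\hat X,\hat Y$ from Lemma 6. Let $S,T$ be any features of deficit at most $\epsilon$. By (2) and data processing,

$$I(W_0;\hat X,\hat Y)\le C(S,T),\qquad I(\hat X;\hat Y|W_0)\le\epsilon.$$

Every conditional law of $(\hat X,\hat Y)$ has rank at most $N$. So (5), (6), and Jensen's inequality give

$$C(X,Y)-C(S,T)\le\gamma+O\big(\sqrt{N\epsilon}+N^2\epsilon\big).$$

The right side does not depend on $m$. Letting $\epsilon\to0$ and then $\gamma\to0$ proves the limit.

For the lower bound, apply Theorem 2 with rank $5$ and $m=\lfloor c_1(\epsilon\log^4(1/\epsilon))^{-1/3}\rfloor$, where $c_1>0$ is a sufficiently small absolute constant. ∎
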